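\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\Dcl}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kernels with prescribed cross derivative on the diagonal, with application to the derivative reproducing property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nous déterminons les fonctions qui sont la restriction à la diagonale de la dérivée croisée d'un noyau continu semi-défini positif sur $\R$ : ce sont exactement les fonctions de classe de Baire au plus $2$, sans condition de signe. Le noyau peut être choisi partout différentiable, avec une dérivée croisée définie en tout point du plan et de croissance arbitrairement lente à l'approche de la diagonale. Ainsi, la propriété reproduisante pour la dérivée, connue lorsque la dérivée croisée est bornée, peut être en défaut en tout point dès qu'une croissance est permise. Sans contrainte de croissance, l'espace à noyau reproduisant (RKHS) peut de plus contenir n'importe quel RKHS donné de fonctions höldériennes d'exposant $\alpha>1/2$, et ce seuil est optimal.
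\end{abstract}

\begin{abstract}
We determine the functions that occur as the restriction to the diagonal of the cross derivative of a continuous positive semidefinite kernel on $\R$: they are exactly the functions of Baire class at most $2$, with no sign condition. The kernel can be chosen everywhere differentiable, with a cross derivative that exists at every point of the plane and grows arbitrarily slowly as the diagonal is approached. Thus the derivative reproducing property, which is known when the cross derivative is bounded, can fail at every point as soon as any growth is allowed. Without a growth constraint, the reproducing kernel Hilbert space (RKHS) can moreover contain any given RKHS of H\"older functions of exponent $\alpha>1/2$, and this threshold is sharp.
\end{abstract}

\section*{Introduction}

Let $\HS$ be a reproducing kernel Hilbert space (RKHS) on $\R$ with kernel $K$. Write $\partial_1K$, $\partial_2K$ for the partial derivatives of $K$, and $\partial_{12}K=\partial_1(\partial_2K)$ for its cross derivative. Fitting a function of $\HS$ to observations $y_i$ of its slope at points $x_i$ leads to the problem
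\begin{equation}\label{eq:regression}
\min_{f\in\HS}\ \sum_{i=1}^n\big(f'(x_i)-y_i\big)^2+\lambda\|f\|^2,\qquad\lambda>0 .
\end{equation}
The representer theorem reduces it to a linear system built on the matrix $(\partial_{12}K(x_i,x_j))_{i,j}$, provided that the \emph{derivative reproducing property} holds at the $x_i$. At a point $x$, this property says that $\partial_1K(x,\cdot)\in\HS$ and that every $f\in\HS$ is differentiable at $x$, with
\begin{equation}\label{eq:DRP}
f'(x)=\langle f,\partial_1K(x,\cdot)\rangle .
\end{equation}
The choice $f=\partial_1K(x,\cdot)=\partial_2K(\cdot,x)$ then gives
\begin{equation}\label{eq:norm}
\partial_{12}K(x,x)=\|\partial_1K(x,\cdot)\|^2\geq0 .
\end{equation}

El-Boukkouri, Garnier and Roustant \cite[Theorem 2]{EGR} prove \eqref{eq:DRP} for $C^1$ kernels whose cross derivative is continuous near the diagonal. They warn \cite[Remark 2]{EGR} that the mere existence of $\partial_{12}K(x,x)$ might not be enough, since it is an iterated limit, whereas the Lo\`eve criterion calls for a double limit. That remark gives no example. It leaves open how badly the property can fail, and what the function $x\mapsto\partial_{12}K(x,x)$ says about $\HS$. We answer these questions.

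Firstly, we show that the possible functions $x\mapsto\partial_{12}K(x,x)$, for continuous kernels on $\R$, are exactly those of Baire class at most $2$ (Theorem \ref{thm:main}). Positive semidefiniteness therefore imposes no constraint on them. For instance, there is a Lipschitz, everywhere differentiable kernel whose two cross derivatives exist and agree on the whole plane, and for which
\[
\partial_{12}K(x,x)=-1\qquad\text{for all }x\in\R .
\]

Secondly, we find how far the continuity assumption can be relaxed to a bound on the size of $\partial_{12}K$. Boundedness is known to imply \eqref{eq:DRP}. We prove that under any bound $|\partial_{12}K(x,y)|\leq\omega(|x-y|)$ with $\omega(t)\to+\infty$ as $t\to0$, the property can fail at \emph{every} point, whatever the admissible values on the diagonal (Theorem \ref{thm:threshold}). Such kernels cannot be of class $C^1$. For $C^1$ kernels whose cross derivative exists everywhere, we give an example where \eqref{eq:DRP} fails on a set of positive measure.

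Thirdly, we drop the growth bound and ask how rough the functions of $\HS$ can be. With $K$ everywhere differentiable, and $\partial_{12}K$ everywhere defined and zero on the diagonal, $\HS$ can contain any given RKHS of $\alpha$-H\"older functions if $\alpha>1/2$, and this is false for $\alpha=1/2$ (Theorem \ref{thm:rough}). In particular, $\HS$ can contain nowhere differentiable functions.

\section{Cross derivative on the diagonal}\label{sec:diagonal}

A \emph{kernel} is a symmetric positive semidefinite function on $\R\times\R$. For symmetric functions $F$ and $G$, we write $F\preceq G$ if $G-F$ is a kernel. A map $\Phi$ from $\R$ to a real Hilbert space defines the kernel
\[
[\Phi](x,y)=\langle\Phi(x),\Phi(y)\rangle .
\]
By Aronszajn's theorem \cite{Aronszajn}, the RKHS of $K_0$ is contained in that of $K$ if and only if $K_0\preceq cK$ for some $c>0$, and the inclusion is then continuous. All derivatives below are classical and finite.

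\subsection{Main result}

We begin with the two classes that appear in the statement.

\begin{definition}
A symmetric function $F:\R^2\to\R$ is \emph{cross differentiable} if it is Fr\'echet differentiable at every point, and if $\partial_{12}F$ exists at every point and is symmetric.
\end{definition}

Since $\partial_1F(x,y)=\partial_2F(y,x)$, the other cross derivative $\partial_2(\partial_1F)$ then exists everywhere and equals $\partial_{12}F$.

\begin{definition}
A function $\R\to\R$ is of \emph{Baire class at most $1$} if it is the pointwise limit of a sequence of continuous functions. It is of \emph{Baire class at most $2$} if it is the pointwise limit of a sequence of functions of Baire class at most $1$. The latter functions form a vector space, denoted by $\mathcal B_2$.
\end{definition}

Baire proved that the diagonals of separately continuous functions are the functions of class at most $1$; see \cite{KMS} for this theorem and for a recent variant. The following result is an analogue for cross derivatives, under the constraint of positive semidefiniteness.

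\begin{theorem}\label{thm:main}
For a function $q:\R\to\R$, conditions (i) and (ii) are equivalent.
\begin{itemize}
\item[(i)] There is a continuous kernel $K$ such that $\partial_2K$ exists everywhere and, for all $x\in\R$, $\partial_{12}K(x,x)$ exists and equals $q(x)$.
\item[(ii)] $q\in\mathcal B_2$.
\end{itemize}
Suppose that they hold. Let $\varepsilon>0$, and let $\omega:(0,\infty)\to[0,\infty)$ satisfy $\omega(t)\to+\infty$ as $t\to0$. Then $K$ can be chosen cross differentiable and such that:
\begin{itemize}
\item[(a)] $|K|+|\partial_1K|+|\partial_2K|\leq\varepsilon$ on $\R^2$, and $K(x,y)=0$ if $|x-y|>\varepsilon$;
\item[(b)] $|\partial_{12}K(x,y)|\leq\omega(|x-y|)$ for all $x\neq y$.
\end{itemize}
\end{theorem}

\subsection{Auxiliary results}

In this section, maps take their values in real separable Hilbert spaces, which may differ from one map to another.

\begin{definition}
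We denote by $\Acl$ the class of bounded Borel maps $a$ on $\R$ such that
\[
\forall x\in\R:\qquad\lim_{t\to0}\frac1t\int_x^{x+t}\|a(s)-a(x)\|\,ds=0 ,
\]
and by $\Dcl$ the class of everywhere differentiable maps whose derivative is in $\Acl$.
\end{definition}

The class $\Acl$ contains the bounded continuous maps. It is stable under the formation of pairs and under left composition with maps that are Lipschitz on bounded sets, hence under sums, scalar products and tensor products. So the tensor product of two bounded maps of $\Dcl$ is in $\Dcl$. A real function of $\Acl$ is, at every point, the derivative of its indefinite integral.

The real functions of $\Acl$ are exactly the bounded approximately continuous functions \cite{Bruckner}. Preiss \cite{Preiss} proved that every function of $\mathcal B_2$ is the pointwise limit of a sequence of approximately continuous functions. After truncation, his theorem reads as follows.

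\begin{proposition}[Preiss]\label{prop:preiss}
For every $q\in\mathcal B_2$ there are real functions $q_n\in\Acl$, $n\geq1$, such that $|q_n|\leq n$ and $q_n(x)\to q(x)$ for all $x\in\R$.
\end{proposition}

For continuous $q$, and in particular for $q=-1$, it is enough to truncate $q$ itself. We need three lemmas.

\begin{lemma}\label{lem:composition}
If $\Phi\in\Dcl$, and if $v\in\Dcl$ is real and nondecreasing, then $\Phi\circ v\in\Dcl$.
\end{lemma}

\begin{proof}
The derivative $(\Phi'\circ v)\,v'$ is bounded and Borel, and
\[
\|(\Phi\circ v)'(s)-(\Phi\circ v)'(x)\|\leq\|\Phi'(v(s))-\Phi'(v(x))\|\,v'(s)+\|\Phi'\|_\infty|v'(s)-v'(x)| .
\]
Integrate in $s$ from $x$ to $x+t$. The second term gives $o(t)$. The first one gives $\int_{v(x)}^{v(x+t)}\|\Phi'(u)-\Phi'(v(x))\|\,du$, which is $o(t)$ because $\Phi'\in\Acl$ and $v$ is Lipschitz.
\end{proof}

The second lemma provides differentiable ``staircases'' that approximate the identity and climb on disjoint sets. The bound on their slopes does not depend on the accuracy of the approximation, and this will be essential. The averaging inequality in the proof is a periodic form of a device of Katznelson and Stromberg \cite{KS}.

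\begin{lemma}\label{lem:stairs}
Let $M_n=200\,n^4$. For every sequence $(\ell_n)_{n\geq1}$ of positive numbers, there are real functions $v_n\in\Dcl$ such that, for all $x\in\R$:
\begin{itemize}
\item[(a)] $0\leq v_n'(x)\leq M_n$ and $|v_n(x)-x|\leq\ell_n$ for all $n$;
\item[(b)] $v_n'(x)\neq0$ for at most one $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w(u)=\dist(u,\Z)^{-1/2}\in[\sqrt2,+\infty]$, so that $\int_0^1w=2\sqrt2$. We claim that the mean of $w$ on an interval $J\ni u$ of length $l>0$ is at most $4w(u)$. We may assume that $d=\dist(u,\Z)>0$. If $l\leq d/2$, then $w\leq\sqrt2\,w(u)$ on $J$. If $d/2<l\leq1$, then $\int_Jw\leq2\int_0^{l/2}s^{-1/2}ds=2\sqrt{2l}\leq4l\,w(u)$. If $l>1$, then $\int_Jw\leq4\sqrt2\,l\leq4l\,w(u)$. This proves the claim.

Put $\eta_n=1/(10n^2)$. Choose integers $N_n\geq1/\ell_n$ such that $N_{n+1}$ is a multiple of the integer $N_n\eta_n^{-2}$, and define
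\begin{align*}
h_n(x)&=\min\big(1,\eta_nw(N_nx)\big), & g_n(x)&=\big(1-\eta_n^{-2}\dist(N_nx,\Z)\big)_+ ,\\
b_n(x)&=\Big(1-\sum_{m>n}h_m(x)\Big)_+ , & a_n(x)&=g_n(x)\,b_n(x) .
\end{align*}
These four functions have period $1/N_n$ and values in $[0,1]$, and $h_n,g_n$ are continuous. If $m>n$ and $a_m(x)\neq0$, then $g_m(x)>0$, so $h_m(x)=1$ and $a_n(x)=0$. The sets $\{a_n\neq0\}$ are thus pairwise disjoint.

Let us check that $b_n\in\Acl$. Fix $x$. If $\sum_{m>n}h_m(x)=+\infty$, a partial sum exceeds $1$ near $x$, so $b_n$ vanishes near $x$. Otherwise, for $k>n$,
\[
|b_n(s)-b_n(x)|\leq\sum_{n<m\leq k}|h_m(s)-h_m(x)|+\sum_{m>k}\big(h_m(s)+h_m(x)\big).
\]
By the claim, the mean of $h_m$ on an interval containing $x$ is at most $4h_m(x)$. Therefore
\[
\limsup_{t\to0}\frac1t\int_x^{x+t}|b_n(s)-b_n(x)|\,ds\leq5\sum_{m>k}h_m(x),
\]
which tends to $0$ as $k\to\infty$. Hence $b_n\in\Acl$, and $a_n\in\Acl$.

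The set $S_n=\{x\in[0,1]:\dist(N_nx,\Z)\leq\eta_n^2\}$ has measure $2\eta_n^2$. For $m>n$, it is a finite union of intervals whose endpoints are multiples of $1/N_m$, so $\int_{S_n}h_m\leq2\eta_n^2\cdot2\sqrt2\,\eta_m$. Since $\int_0^1g_n=\eta_n^2$ and $g_n$ vanishes on $[0,1]\setminus S_n$,
\[
\int_0^1a_n\geq\eta_n^2\Big(1-4\sqrt2\sum_{m\geq2}\eta_m\Big)\geq\frac{\eta_n^2}{2}=\frac1{M_n}.
\]
Set $v_n(x)=\int_0^xa_n\big/\int_0^1a_n$. Then $v_n\in\Dcl$, $0\leq v_n'\leq M_n$, and (b) holds. By periodicity, $v_n$ fixes every multiple of $1/N_n$. As it is nondecreasing, $|v_n(x)-x|\leq1/N_n\leq\ell_n$.
\end{proof}

The third lemma dominates a symmetric function supported near the diagonal by a kernel of comparable size and support.

\begin{lemma}\label{lem:domination}
Let $\rho\in C^\infty(\R)$ be real and vanish outside $(-1,1)$. There is a constant $C_\rho\geq1$ with the following property. Let $r>0$ and $\Lambda\geq1$. Let $\Phi,\Psi\in\Dcl$ take values in the same space, be bounded by $r$, and have derivatives bounded by $\Lambda$. Set
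\[
R(x,y)=\rho\Big(\frac{x-y}r\Big)\langle\Phi(x),\Psi(y)\rangle+\rho\Big(\frac{y-x}r\Big)\langle\Phi(y),\Psi(x)\rangle .
\]
Then there is $\Gamma\in\Dcl$ such that $R\preceq[\Gamma]$, $-R\preceq[\Gamma]$, and
\[
\|\Gamma\|_\infty\leq C_\rho r,\qquad\|\Gamma'\|_\infty\leq C_\rho\Lambda,\qquad[\Gamma](x,y)=0\ \text{ if }|x-y|\geq2r .
\]
\end{lemma}

\begin{proof}
Take $\zeta\in C^\infty(\R)$ positive on $(-1,1)$ and zero elsewhere, and let $\sigma(x)=\zeta(\cdot-x)\in L^2(\R)$. Then $[\sigma](x,y)=S(x-y)$, where $S$ is smooth, positive on $(-2,2)$ and zero elsewhere. The quotient $\rho/S$, extended by $0$, is smooth with compact support. Thus $(\rho/S)(t)=\int m(\xi)e^{i\xi t}d\xi$ for a Schwartz function $m$. In $L^2(\R;\mathbb C)$, seen as a real Hilbert space, consider
\[
a(x):\xi\mapsto m(\xi)|m(\xi)|^{-1/2}e^{i\xi x},\qquad b(x):\xi\mapsto|m(\xi)|^{1/2}e^{i\xi x},
\]
with the value $0$ where $m(\xi)=0$. The maps $\sigma,a,b$ are of class $C^1$, bounded, with bounded derivatives, and $\langle a(x),b(y)\rangle=(\rho/S)(x-y)$. Define
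\[
A(x)=\sigma(x/r)\otimes a(x/r)\otimes\Phi(x),\qquad B(x)=\sigma(x/r)\otimes b(x/r)\otimes\Psi(x),
\]
and $\Gamma=(A,B)\in\Dcl$. We have $R(x,y)=\langle A(x),B(y)\rangle+\langle A(y),B(x)\rangle$, so $[\Gamma]\pm R=[A\pm B]$ is a kernel. The bounds follow from the product rule, and the support property from that of $S$.
\end{proof}

\subsection{Proof of the main result}

The construction has the following plan. At stage $n$ we add a symmetric function that moves the diagonal towards $q$, but may destroy positivity. By Lemma \ref{lem:domination}, the loss is at most a small kernel $[\Phi_{n+1}]$. Adding this kernel would undo the gain on the diagonal. We add instead a term that affects the diagonal only where the next staircase climbs, and a term that vanishes near the diagonal. What remains of the loss is much smaller, and is passed on. In the limit no loss is left, and each point has met at most one staircase. Correcting a defect at finer and finer scales is an idea familiar from Nash's work on isometric embeddings \cite{Nash}.

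\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) holds, then
\[
q(x)=\lim_{n\to\infty}\lim_{m\to\infty}nm\Big(K\big(x+\tfrac1n,x+\tfrac1m\big)-K\big(x+\tfrac1n,x\big)-K\big(x,x+\tfrac1m\big)+K(x,x)\Big),
\]
so $q\in\mathcal B_2$. Conversely, let $q\in\mathcal B_2$ and take $(q_n)$ from Proposition \ref{prop:preiss}.

Fix an even function $\chi\in C^\infty(\R)$ with $0\leq\chi\leq1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $\theta(t)=t\chi(t)$ and $C_0=C_\chi+C_\theta$. Define two increasing sequences by
\[
L_1=1,\qquad\Lambda_n=12\,nM_n^3L_n^2,\qquad L_{n+1}=C_0\Lambda_n .
\]
Let $(r_n)_{n\geq0}$ be positive numbers with $r_0\leq\frac12$ and $r_{n+1}\leq r_n/2$. Steps 1 and 2 hold for any such sequence, which will be fixed in Step 3. Write $\chi_n(t)=\chi(t/r_n)$, and take $(v_n)$ from Lemma \ref{lem:stairs} with $\ell_n=r_{n+1}^2/\Lambda_n$.

\medskip\noindent\emph{Step 1: the induction.} Starting from $\Phi_1=0$, we construct maps $\Phi_n\in\Dcl$ such that
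\begin{equation}\label{eq:induction}
\|\Phi_n\|_\infty\leq C_0r_{n-1},\qquad\|\Phi_n'\|_\infty\leq L_n,\qquad[\Phi_n](x,y)=0\ \text{ if }|x-y|\geq2r_{n-1}.
\end{equation}
Suppose that $\Phi_1,\dots,\Phi_n$ are given. Put
\[
V_n=\Phi_n\circ v_n,\qquad W_n=\Phi_n-V_n,\qquad e_n=2\|V_n'\|^2,\qquad p_n=q_n-\sum_{k=1}^ne_k .
\]
By Lemma \ref{lem:composition}, $V_n,W_n\in\Dcl$, and so $e_n,p_n\in\Acl$. Let $P_n\in\Dcl$ be a primitive of $p_n$, and put
\[
Q_n=P_n-P_n\circ v_n,\qquad U_n=Q_n-Q_{n-1}\qquad(Q_0=0).
\]
These functions are in $\Dcl$, and
\begin{equation}\label{eq:Qprime}
Q_n'=p_n-(p_n\circ v_n)\,v_n' .
\end{equation}
We have successively $\|V_n'\|\leq M_nL_n$, $|p_n|\leq3nM_n^2L_n^2$ and $|Q_n'|\leq\Lambda_n/2$. Moreover, $\Phi_n$ and $P_n$ are $\Lambda_n$-Lipschitz, and $|v_n(x)-x|\leq r_{n+1}^2/\Lambda_n$. Therefore, on $\R$,
\begin{equation}\label{eq:bounds}
\|V_n'\|,\ \|W_n'\|,\ |U_n'|\leq\Lambda_n,\qquad\|W_n\|,\ |Q_n|\leq r_{n+1}^2,\qquad|U_n|\leq2r_n^2\leq r_n .
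\end{equation}
Define the symmetric functions
\begin{align*}
E_n(x,y)&=2[V_n](x,y),\\
F_n(x,y)&=(x-y)\,\chi_n(x-y)\,\big(U_n(y)-U_n(x)\big),\\
G_n(x,y)&=2\big(1-\chi_n(x-y)\big)[W_n](x,y),\\
R_n(x,y)&=2\chi_n(x-y)[W_n](x,y),
\end{align*}
and let $K_n=E_n+F_n+G_n$.

We apply Lemma \ref{lem:domination} twice, with $r=r_n$ and $\Lambda=\Lambda_n$. The function $R_n$ corresponds to $\rho=\chi$ and $\Phi=\Psi=W_n$. The function $F_n$ corresponds to $\rho=\theta$, the constant $\Phi=r_n$, and $\Psi=U_n$. Let $\Phi_{n+1}$ be the pair formed by the two resulting maps $\Gamma$. It satisfies \eqref{eq:induction} at rank $n+1$, and $R_n-F_n\preceq[\Phi_{n+1}]$. Since $2[V_n]+2[W_n]-[\Phi_n]=[V_n-W_n]$, we obtain
\begin{equation}\label{eq:telescope}
[\Phi_n]\preceq E_n+G_n+R_n\preceq K_n+[\Phi_{n+1}] .
\end{equation}

\medskip\noindent\emph{Step 2: estimates.} The numbers $[V_n](x,y)$ and $[W_n](x,y)$ are linear combinations of the $[\Phi_n](x',y')$ with $x'\in\{x,v_n(x)\}$ and $y'\in\{y,v_n(y)\}$. As $2\ell_n\leq r_{n-1}$, it follows from \eqref{eq:induction} and from the support of $\chi_n$ that
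\begin{equation}\label{eq:support}
E_n(x,y)=F_n(x,y)=G_n(x,y)=0\qquad\text{if }|x-y|\geq3r_{n-1}.
\end{equation}
These three functions are Fr\'echet differentiable. At the point $(x,y)$, with $t=x-y$,
\begin{align}
\partial_2E_n&=2\langle V_n(x),V_n'(y)\rangle,\label{eq:dE}\\
\partial_2F_n&=t\chi_n(t)U_n'(y)-\theta'(t/r_n)\big(U_n(y)-U_n(x)\big),\label{eq:dF}\\
\partial_2G_n&=2\chi_n'(t)[W_n](x,y)+2\big(1-\chi_n(t)\big)\langle W_n(x),W_n'(y)\rangle .\label{eq:dG}
\end{align}
Differentiating in $x$ gives
\begin{align*}
\partial_{12}E_n&=2[V_n'](x,y),\\
\partial_{12}F_n&=\theta'(t/r_n)\big(U_n'(x)+U_n'(y)\big)-r_n^{-1}\theta''(t/r_n)\big(U_n(y)-U_n(x)\big),\\
\partial_{12}G_n&=2\chi_n''(t)[W_n](x,y)+2\big(1-\chi_n(t)\big)[W_n'](x,y)\\
&\qquad+2\chi_n'(t)\big(\langle W_n'(x),W_n(y)\rangle-\langle W_n(x),W_n'(y)\rangle\big).
\end{align*}
These expressions are symmetric, since $\chi$ is even and $\theta$ is odd. So $K_n$ is cross differentiable. Inserting \eqref{eq:bounds} and $\|V_n\|\leq C_0r_{n-1}$, we find a constant $C_1$, depending only on $\chi$ and $C_0$, such that
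\begin{equation}\label{eq:estimates}
\begin{gathered}
|K_n|+|\partial_1K_n|+|\partial_2K_n|\leq C_1\Lambda_nr_{n-1},\\
|\partial_{12}K_n|\leq C_1\Lambda_n^2,\qquad|\partial_2G_n|\leq C_1\Lambda_nr_n^2 .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3: the kernel.} Neither $C_1$ nor $(\Lambda_n)$ depends on $(r_n)$. We can therefore choose the latter sequence so that, in addition, $3r_0\leq\varepsilon$ and, for all $n\geq1$,
\begin{equation}\label{eq:choice}
C_1\Lambda_nr_{n-1}\leq2^{-n}\varepsilon,\qquad C_1\Lambda_n^2\leq2^{-n}\omega(t)\ \text{ for }0<t\leq3r_{n-1}.
\end{equation}
Let $K=\sum_{n\geq1}K_n$. This series and the series of its gradients converge uniformly. Hence $K$ is Fr\'echet differentiable everywhere, its gradient is obtained term by term, and (a) holds. Summing \eqref{eq:telescope} gives
\[
0=[\Phi_1]\preceq\sum_{n=1}^NK_n+[\Phi_{N+1}] .
\]
Since $[\Phi_{N+1}]\to0$ uniformly, $K$ is a kernel.

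By \eqref{eq:support}, the series is locally finite off the diagonal. So $\partial_{12}K$ exists and is symmetric there. By \eqref{eq:support}, \eqref{eq:estimates} and \eqref{eq:choice}, we have $|\partial_{12}K_n(x,y)|\leq2^{-n}\omega(|x-y|)$ for $x\neq y$, which gives (b).

\medskip\noindent\emph{Step 4: the diagonal.} Fix $y\in\R$. Write $\partial_2K(y+t,y)=\mathsf E(t)+\mathsf F(t)+\mathsf G(t)$, where the three terms are the sums over $n$ of \eqref{eq:dE}, \eqref{eq:dF} and \eqref{eq:dG} at $x=y+t$. We have $\mathsf F(0)=\mathsf G(0)=0$, and for $t\neq0$ the sums are finite. We must show that $\mathsf E+\mathsf F+\mathsf G$ has derivative $q(y)$ at $0$.

By Lemma \ref{lem:stairs}(b), $V_n'(y)\neq0$ for at most one $n$. Thus $\mathsf E$ has at most one nonzero term, and
\[
\mathsf E'(0)=\sum_ne_n(y)=:e(y).
\]

The term \eqref{eq:dG} vanishes when $|t|<r_n/2$. Hence, by \eqref{eq:estimates},
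\[
\frac{|\mathsf G(t)|}{|t|}\leq\sum_{n:\,r_n\leq2|t|}\frac{C_1\Lambda_nr_n^2}{|t|}\leq2C_1\sum_{n:\,r_n\leq2|t|}\Lambda_nr_n .
\]
By \eqref{eq:choice}, the last sum is a tail of a convergent series, so $\mathsf G'(0)=0$.

Finally, for $t\neq0$, summation by parts in \eqref{eq:dF} yields
\begin{align*}
\mathsf F(t)={}&t\sum_{n\geq1}\big(\chi_n(t)-\chi_{n+1}(t)\big)Q_n'(y)\\
&-\sum_{n\geq1}\big(\theta'(t/r_n)-\theta'(t/r_{n+1})\big)\big(Q_n(y)-Q_n(y+t)\big).
\end{align*}
As $\theta'=1$ on $[-\frac12,\frac12]$, only the indices with $r_{n+1}<2|t|$ contribute to the second sum. Since $|Q_n|\leq r_{n+1}^2$ and $(r_n)$ decreases at least geometrically, this sum is $O(t^2)$. In the first sum, the weights $\chi_n(t)-\chi_{n+1}(t)$ are nonnegative, because $\chi_n=1$ on the support of $\chi_{n+1}$. They add up to $1$ when $0<|t|\leq r_1/2$, and each of them vanishes for $|t|$ small enough. Moreover, for large $n$ we have $v_n'(y)=0$, and \eqref{eq:Qprime} gives
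\[
Q_n'(y)=q_n(y)-e(y)\longrightarrow q(y)-e(y).
\]
The weighted mean of the $Q_n'(y)$ has the same limit as $t\to0$, so $\mathsf F'(0)=q(y)-e(y)$.

Adding the three derivatives, we get $\partial_{12}K(y,y)=q(y)$. Together with Step 3, this also shows that $K$ is cross differentiable.
\end{proof}

\begin{remark}
Let $K_0$ be any $C^2$ kernel, for instance the Gaussian one. Apply Theorem \ref{thm:main} to $x\mapsto q(x)-\partial_{12}K_0(x,x)$ and add the result to $K_0$. This turns the diagonal of the cross derivative into any $q\in\mathcal B_2$. The perturbation is positive semidefinite, is supported in an arbitrarily thin strip, and is uniformly as small as we wish together with its gradient.
\end{remark}

\section{Failure of the Derivative Reproducing Property}\label{sec:failure}

Property \eqref{eq:DRP} was proved for $C^2$ kernels in \cite{Zhou}, for kernels with a continuous cross derivative in \cite[Cor.~4.36]{SC}, and under continuity near the diagonal in \cite{EGR}. The propagation of such regularity from a neighborhood of the diagonal to the whole domain is studied in \cite{BPO}. Barp et al.\ \cite{Barp} observe that a bounded cross derivative is enough, and that no such condition is needed if all functions of $\HS$ are known to be differentiable. On the negative side, Tolstov \cite{Tolstov} built a $C^1$ function whose two cross derivatives exist everywhere and differ on a set of positive measure, but no positivity is involved there. We know of no earlier cross differentiable kernel for which \eqref{eq:DRP} fails at every point.

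Part (a) of the next theorem is essentially the observation of \cite{Barp}, and is included for comparison. The new statement is (b).

\begin{theorem}\label{thm:threshold}
Let $\omega:(0,\infty)\to[0,\infty)$ be nonincreasing. Let $\mathcal K_\omega$ be the set of cross differentiable kernels such that $|\partial_{12}K(x,y)|\leq\omega(|x-y|)$ for all $x\neq y$.
\begin{itemize}
\item[(a)] If $\omega$ is bounded, every $K\in\mathcal K_\omega$ has the derivative reproducing property at every point.
\item[(b)] If $\omega$ is unbounded, then for every $q\in\mathcal B_2$ there is $K\in\mathcal K_\omega$, with $\partial_{12}K(x,x)=q(x)$ for all $x$, that has the derivative reproducing property at no point. More precisely, for every $x\in\R$, some function of $\HS$ is not differentiable at $x$, and the linear form $f\mapsto f'(x)$ is unbounded on the subspace of everywhere differentiable functions of $\HS$.
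\end{itemize}
\end{theorem}

The proof uses a standard criterion, expressed with the pseudometric
\[
d_K(x,y)=\|K(x,\cdot)-K(y,\cdot)\|=\big(K(x,x)-2K(x,y)+K(y,y)\big)^{1/2}.
\]

\begin{lemma}\label{lem:criterion}
Let $K$ be a kernel such that $\partial_1K$ exists everywhere, and let $x\in\R$. The following are equivalent:
\begin{itemize}
\item[(i)] the derivative reproducing property holds at $x$;
\item[(ii)] every $f\in\HS$ is differentiable at $x$;
\item[(iii)] $d_K(x,x+t)=O(|t|)$ as $t\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_t=(K(x+t,\cdot)-K(x,\cdot))/t$, so that $\langle f,u_t\rangle=(f(x+t)-f(x))/t$. Clearly (i) implies (ii), and (ii) implies (iii) by the Banach--Steinhaus theorem. Under (iii), $u_t$ is bounded in $\HS$ for small $t$, and it converges pointwise to $\partial_1K(x,\cdot)$. This function is thus the only weak cluster point of $u_t$ as $t\to0$. So it belongs to $\HS$ and is the weak limit of $u_t$, which is (i).
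\end{proof}

If $\partial_2K$ exists everywhere and $a<b$, the mean value theorem applied to $K(b,\cdot)-K(a,\cdot)$ gives
\begin{equation}\label{eq:MVT}
d_K(a,b)^2=(b-a)\big(\partial_2K(b,s)-\partial_2K(a,s)\big)\qquad\text{for some }s\in(a,b).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Suppose that $\omega\leq M$. The function $\partial_2K(\cdot,s)$ is continuous, with derivative bounded by $M$ outside the point $s$, so it is $M$-Lipschitz. By \eqref{eq:MVT}, $d_K(a,b)^2\leq M(b-a)^2$, and Lemma \ref{lem:criterion} applies.

(b) Here $\omega(t)\to+\infty$ as $t\to0$. By Theorem \ref{thm:main}, there are kernels $K^-,K^+\in\mathcal K_{\omega/2}$ whose cross derivatives equal $-1$ and $q+1$ respectively on the diagonal. Let $K=K^-+K^+$. Then $K\in\mathcal K_\omega$ and $\partial_{12}K(x,x)=q(x)$. The RKHS $\HS^-$ of $K^-$ is continuously included in $\HS$.

Fix $x$, and suppose that $f\mapsto f'(x)$ is bounded on the everywhere differentiable functions of $\HS$. It is then bounded on those of $\HS^-$, where it is represented by some $u\in\HS^-$. Taking $f=K^-(y,\cdot)$ gives $u(y)=\partial_2K^-(y,x)$ for all $y$. So $u$ is itself everywhere differentiable, and
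\[
\|u\|_{\HS^-}^2=u'(x)=\partial_{12}K^-(x,x)=-1,
\]
which is absurd. The form is therefore unbounded, and \eqref{eq:DRP} fails at $x$. By Lemma \ref{lem:criterion}, some function of $\HS$ is not differentiable at $x$.
\end{proof}

\begin{remark}
Take $q=0$ and $\omega(t)=\max(0,\log(1/t))$ in (b). The cross derivative then exists everywhere, vanishes on the diagonal, and lies in $L^p_{\mathrm{loc}}(\R^2)$ for every finite $p$. Yet a centered process $Y$ with covariance $K$ is nowhere differentiable in quadratic mean, since $\mathbb E(Y(x+t)-Y(x))^2=d_K(x,x+t)^2$. In the Lo\`eve criterion, the double limit therefore cannot be replaced by the ordinary cross derivative.
\end{remark}

\begin{remark}
For the kernels in (b), the representer theorem fails even if \eqref{eq:regression} is restricted to the everywhere differentiable functions of $\HS$. Indeed, consider a single observation $y_1\neq0$ at any point $x_1$. There are such functions with $f'(x_1)=y_1$ and arbitrarily small norm. The infimum is thus $0$, and it is not attained.
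\end{remark}

The kernels in (b) are differentiable, but they cannot be of class $C^1$, and their cross derivative cannot be continuous off the diagonal. This follows from a routine Baire category argument.

\begin{proposition}\label{prop:baire}
Let $K$ be a cross differentiable kernel. If $K$ is of class $C^1$, or if $\partial_{12}K$ is continuous off the diagonal, then the derivative reproducing property holds on a dense open subset of $\R$.
\end{proposition}

\begin{proof}
Let $g=\partial_2K$. Under either assumption, for $x'<x$, the function $y\mapsto g(x,y)-g(x',y)$ is continuous outside $[x',x]$. In the second case, this is because it equals $\int_{x'}^x\partial_{12}K(s,y)\,ds$ there. For an integer $k\geq1$, let $B_k$ be the set of points $y$ such that
\[
|g(x,y)-g(x',y)|\leq k\big(|x-y|+|x'-y|\big)
\]
whenever $x,x'$ both lie in $(y-1/k,y)$ or both lie in $(y,y+1/k)$. By the continuity just noted, $B_k$ is closed. Since $g(\cdot,y)$ is differentiable at $y$, the sets $B_k$ cover $\R$. By Baire's theorem, the union of their interiors is dense.

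Letting $x'\to y$, we get $|g(x,y)-g(y,y)|\leq k|x-y|$ for $y\in B_k$ and $|x-y|<1/k$. If $[a,b]\subset B_k$ and $b-a<1/k$, then \eqref{eq:MVT} gives $d_K(a,b)^2\leq k(b-a)^2$. Lemma \ref{lem:criterion} thus applies at every interior point of $B_k$.
\end{proof}

Proposition \ref{prop:baire} does not extend to almost every point. The following example shows that the continuity assumption in \cite[Theorem 2]{EGR} cannot be dropped, even when the $C^1$ assumption is kept.

\begin{example}[A $C^1$ kernel with negative cross derivative on a set of positive measure]
We use the following consequence of the Cauchy--Schwarz inequality and of $\sum_{n\geq1}\frac1{n(n+1)}=1$. If $\Phi=\sum_{n\geq1}\Delta_n$ pointwise, and $\sum_nn(n+1)\|\Delta_n(x)\|^2<\infty$ for all $x$, then
\begin{equation}\label{eq:CS}
[\Phi]\preceq\sum_{n\geq1}n(n+1)[\Delta_n].
\end{equation}

Let $0<\varepsilon<1$ and $\gamma_n=\varepsilon2^{-n}/(n(n+1))$. Start from $[0,1]$ and, at step $n\geq1$, remove an open interval of length $\gamma_n$ from the middle of each of the $2^{n-1}$ remaining intervals. This leaves a Cantor set $Z$ of measure $1-\varepsilon/2$. The $2^n$ intervals $I$ that remain after step $n$ have length at most $2^{-n}$ and mutual distances at least $\gamma_n$. For each of them, take a smooth function $\zeta_I$ equal to $1$ on $I$ and supported within distance $\gamma_n/3$ of $I$, with $\zeta_I^{(j)}=O(\gamma_n^{-j})$ for $j=0,1,2$. Set
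\[
\psi_n(x)=\sum_I\zeta_I(x)\,(x-\min I),\qquad\Delta_n=\psi_n-\psi_{n+1}.
\]
Uniformly on $\R$, we have $\psi_n=O(2^{-n})$, $\psi_n'=O(n^2)$ and $\psi_n''=O(n^42^n)$. In particular $\psi_1=\sum_n\Delta_n$, and \eqref{eq:CS} shows that
\[
K=\sum_{n\geq1}n(n+1)[\Delta_n]-[\psi_1]
\]
is a kernel. The $n$-th term has first derivatives $O(n^42^{-n})$ and second derivatives $O(n^6)$. For $0<\beta<1$, the $\beta$-H\"older seminorm of its gradient is thus $O(n^62^{-(1-\beta)n})$. So $K$ is of class $C^{1,\beta}$ for every $\beta<1$.

If $y\in Z$, then $\psi_n'(y)=1$ and $\Delta_n'(y)=0$ for all $n$. If $y\notin Z$, then $\psi_n$ vanishes near $y$ for large $n$. In both cases $\partial_2K(\cdot,y)$ is a finite sum of smooth functions. Hence $K$ is cross differentiable, with
\[
\partial_{12}K(x,y)=\sum_{n\geq1}n(n+1)\Delta_n'(x)\Delta_n'(y)-\psi_1'(x)\psi_1'(y).
\]
This equals $-1$ on $Z\times Z$. By \eqref{eq:norm}, the derivative reproducing property fails at every point of $Z$.
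\end{example}

\section{Nowhere Differentiable Functions in RKHS}\label{sec:rough}

In Theorem \ref{thm:threshold}, the function that is not differentiable at $x$ may depend on $x$. We now place a prescribed space of rough functions inside $\HS$. No growth bound on the cross derivative is asserted in this section.

\begin{theorem}\label{thm:rough}
\leavevmode
\begin{itemize}
\item[(a)] Let $\frac12<\alpha\leq1$, and let $\HS_0$ be a RKHS whose functions are all $\alpha$-H\"older on $\R$. For every $q\in\mathcal B_2$ there is a cross differentiable kernel $K$, with $\partial_{12}K(x,x)=q(x)$ for all $x$, whose RKHS contains $\HS_0$.
\item[(b)] If a kernel $K$ is Fr\'echet differentiable at $(x,x)$, then $d_K(x,x+t)=o(|t|^{1/2})$, and $f(x+t)-f(x)=o(|t|^{1/2})$ for all $f\in\HS$. In particular, (a) is false for $\alpha=\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $K_0$ be the kernel of $\HS_0$ and $\Phi(x)=K_0(x,\cdot)$, so that $K_0=[\Phi]$. By the Banach--Steinhaus theorem, $\Phi$ is $\alpha$-H\"older. The map $\Phi_n(x)=2^n\int_x^{x+2^{-n}}\Phi(s)\,ds$ is of class $C^1$, with $\|\Phi_n'\|_\infty=O(2^{n(1-\alpha)})$. Take $(v_n)$ from Lemma \ref{lem:stairs} with $\ell_n=2^{-n}$, and set
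\[
\Psi_0=0,\qquad\Psi_n=\Phi_n\circ v_n,\qquad\Delta_n=\Psi_n-\Psi_{n-1}\qquad(n\geq1).
\]
Then $\|\Psi_n-\Phi\|_\infty=O(2^{-n\alpha})$ for $n\geq1$. Hence $\Phi=\sum_n\Delta_n$ and, for $n\geq2$,
\[
\|\Delta_n\|_\infty=O(2^{-n\alpha}),\qquad\|\Delta_n'\|_\infty=O(n^42^{n(1-\alpha)}).
\]
Let $K^*=\sum_{n\geq1}n(n+1)[\Delta_n]$. By \eqref{eq:CS}, $K_0\preceq K^*$. For $n\geq2$, the $n$-th term and its gradient are uniformly $O(n^62^{n(1-2\alpha)})$, which is summable because $\alpha>\frac12$. So $K^*$ is Fr\'echet differentiable, and
\[
\partial_2K^*(x,y)=\sum_{n\geq1}n(n+1)\langle\Delta_n(x),\Delta_n'(y)\rangle .
\]
For fixed $y$, Lemma \ref{lem:stairs}(b) shows that $\Delta_n'(y)\neq0$ for at most two indices $n$. We may thus differentiate in $x$ term by term. This gives $\partial_{12}K^*=\sum_nn(n+1)[\Delta_n']$ everywhere, so $K^*$ is cross differentiable.

By Theorem \ref{thm:main}, the function $q^*(x)=\partial_{12}K^*(x,x)$ is in $\mathcal B_2$. By the same theorem, there is a cross differentiable kernel $K^{**}$ with $\partial_{12}K^{**}(x,x)=q(x)-q^*(x)$. The kernel $K=K^*+K^{**}$ has the required cross derivative on the diagonal, and $K_0\preceq K$.

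(b) By symmetry, $\partial_1K(x,x)=\partial_2K(x,x)$. The first order terms therefore cancel in
\[
d_K(x,x+t)^2=K(x+t,x+t)-2K(x+t,x)+K(x,x),
\]
and this quantity is $o(|t|)$. The second assertion follows from $|f(x+t)-f(x)|\leq\|f\|\,d_K(x,x+t)$. For $\alpha=\frac12$, the space $\HS_0$ spanned by $x\mapsto|x|^{1/2}$ is then a counterexample to (a).
\end{proof}

\begin{example}[Weierstrass functions and Sobolev spaces]
The function
\[
f(x)=\sum_{k\geq0}2^{-3k/4}\cos(2^k\pi x)
\]
is $\frac34$-H\"older and nowhere differentiable \cite{Hardy}. By Theorem \ref{thm:rough}(a) with $\HS_0=\R f$ and $q=0$, it belongs to the RKHS of a cross differentiable kernel with $\partial_{12}K(x,x)=0$ for all $x$. If \eqref{eq:DRP} and \eqref{eq:norm} were valid for this kernel, its RKHS would contain only constants.

Likewise, the Sobolev space $H^s(\R)$, $s>\frac12$, is contained in the RKHS of such a kernel if and only if $s>1$. For $s>1$, its functions are $\alpha$-H\"older for any $\alpha$ with $\frac12<\alpha<\min(1,s-\frac12)$, and (a) applies. For $s\leq1$, it contains $H^1(\R)$, whose kernel $K_0(x,y)=\frac12e^{-|x-y|}$ satisfies $d_{K_0}(x,x+t)^2\sim|t|$. An inequality $K_0\preceq cK$ would then contradict (b).
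\end{example}

\begin{thebibliography}{99}

\bibitem{EGR} F.-Z. El-Boukkouri, J. Garnier, and O. Roustant, ``General reproducing properties in RKHS with application to derivative and integral operators,'' \emph{Comptes Rendus. Math\'ematique}, vol.~364, pp.~549--561, 2026. Statements are quoted from the preprint arXiv:2503.15922.

\bibitem{Aronszajn} N. Aronszajn, ``Theory of reproducing kernels,'' \emph{Transactions of the American Mathematical Society}, vol.~68, pp.~337--404, 1950.

\bibitem{KMS} O. Karlova, V. Mykhaylyuk, and O. Sobchuk, ``Diagonals of separately absolutely continuous mappings coincide with the sums of absolute convergent series of continuous functions,'' arXiv:1512.07475, 2015.

\bibitem{Bruckner} A. M. Bruckner, \emph{Differentiation of Real Functions}. Lecture Notes in Mathematics 659, Springer, 1978.

\bibitem{Preiss} D. Preiss, ``Limits of approximately continuous functions,'' \emph{Czechoslovak Mathematical Journal}, vol.~21(96), pp.~371--372, 1971.

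\bibitem{KS} Y. Katznelson and K. Stromberg, ``Everywhere differentiable, nowhere monotone, functions,'' \emph{American Mathematical Monthly}, vol.~81, pp.~349--354, 1974.

\bibitem{Nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Annals of Mathematics}, vol.~60, pp.~383--396, 1954.

\bibitem{Zhou} D.-X. Zhou, ``Derivative reproducing properties for kernel methods in learning theory,'' \emph{Journal of Computational and Applied Mathematics}, vol.~220, pp.~456--463, 2008.

\bibitem{SC} I. Steinwart and A. Christmann, \emph{Support Vector Machines}. Springer, 2008.

\bibitem{BPO} J. Buescu, A. C. Paix\~ao, and C. P. Oliveira, ``Propagation of regularity and positive definiteness: a constructive approach,'' arXiv:1802.07092, 2018.

\bibitem{Barp} A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey, ``Targeted separation and convergence with kernel discrepancies,'' \emph{Journal of Machine Learning Research}, vol.~25, 2024.

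\bibitem{Tolstov} G. P. Tolstov, ``On the mixed second derivative'' (in Russian), \emph{Matematicheskii Sbornik}, vol.~24(66), pp.~27--51, 1949.

\bibitem{Hardy} G. H. Hardy, ``Weierstrass's non-differentiable function,'' \emph{Transactions of the American Mathematical Society}, vol.~17, pp.~301--325, 1916.

\end{thebibliography}

\end{document}
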